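# Reparameterization Is Exponentially Harder than Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Reparameterized Variational Rejection Sampling (Jankowiak and Phan, 2023) obtains pathwise gradients for a distribution without differentiating its sampler. We ask whether such detours are necessary, or whether every distribution that is easy to sample also has an efficient reparameterization with low variance. We consider log-Lipschitz targets on a $d$-dimensional ball that satisfy a Poincaré inequality with polynomial constants. For these targets, $\delta$-accurate samples and pathwise gradients of polynomial size both cost $\mathrm{poly}(d,\log(1/\delta))$. We prove that every $\delta$-accurate black-box reparameterization nevertheless either makes exponentially many queries or has a derivative with second moment $\Omega(1/(d\delta))$, down to exponentially small $\delta$. The obstruction is computational: with unlimited computation, every such family has an exact reparameterization with polynomial variance. No moment above the second can be controlled in this way, even in two dimensions. Together the results give the optimal exponent of $\delta$ for every moment $p>1$, with and without a computational budget.

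## 1 Introduction

Gradient-based variational inference works best when a sample can be written as a differentiable function of the parameters and a parameter-free seed. An unnormalized density comes with no such formula. One response is to differentiate through an approximate sampler, as in Uncorrected Hamiltonian Annealing and Differentiable Annealed Importance Sampling (UHA/DAIS; Geffner and Domke, 2021; Zhang et al., 2021).

Jankowiak and Phan (2023) found this approach delicate and took another route. Their method, Reparameterized Variational Rejection Sampling (RVRS), keeps a discontinuous rejection sampler and derives a pathwise gradient by integration by parts. A score-function term survives in their gradient for the model parameters. They remark that removing it would call for something like a reparameterized sampler of the posterior.

This raises a basic question. Is the instability of differentiable samplers a defect of current designs, or is reparameterizing a distribution harder than sampling it?

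For strongly log-concave targets, Langevin trajectories driven by common noise contract, and their derivatives stay bounded. Efficient sampling needs much less than convexity, however. A Poincaré inequality is enough. We show that at this level of generality the two problems separate exponentially.

Our contributions are as follows:

1. We prove that every efficient black-box reparameterization must trade accuracy against the size of its derivative, and we find the sharp exponent of this trade-off. Pathwise estimators that do not differentiate a sampler are free of it.
2. We construct an exact reparameterization with polynomial variance under a Poincaré inequality, without convexity and for any number of parameters. By the first result, it cannot be computed efficiently.
3. We show that the variance is the last moment for which such a construction exists.

## 2 Problem setting

Let $B$ be the closed unit ball in $\mathbb R^d$, $d\ge2$, and let $\Theta\subset\mathbb R^k$ be compact and convex with nonempty interior. The targets are
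$$\mu_\theta(z)\propto e^{-V(\theta,z)},\qquad z\in B,\quad\theta\in\Theta .$$
The parameter $\theta$ may consist of model parameters, variational parameters or observed data.

For $L\ge d$, we call $V$ **$L$-regular** if it is $L$-Lipschitz in each argument, is differentiable in $\theta$, and satisfies the Poincaré inequality
$$\mathrm{Var}_{\mu_\theta}(f)\le L\,\mathbb E_{\mu_\theta}|\nabla f|^2\qquad\text{for all }\theta\text{ and all Lipschitz }f. \tag{1}$$
Condition (1) excludes the familiar source of large gradients, in which mass must cross a deep valley between modes.

A **$\delta$-reparameterization** is a measurable map $Z(\theta,\omega)\in B$, where $\omega$ is a random seed whose law does not depend on $\theta$, with two properties:

- For every $\theta$, the law of $Z(\theta,\omega)$ is within $\delta$ of $\mu_\theta$ in total variation.
- For almost every $\omega$, the map $\theta\mapsto Z(\theta,\omega)$ is Lipschitz. The constant may depend on $\omega$ and may be arbitrarily large.

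It is **exact** if $\delta=0$. We measure its derivative by
$$M_p=\mathbb E\,\|\nabla_\theta Z(\theta,\omega)\|^p ,$$
where $\theta$ is uniform on $\Theta$ and $\|\cdot\|$ is the operator norm. For a smooth 1-Lipschitz $f$, the gradient estimator $\nabla_\theta f(Z)$ has average variance at most $M_2$. Conversely, $\nabla_\theta Z$ is itself the estimator of $\nabla_\theta\mathbb E_{\mu_\theta}[z]$, which has norm at most $L$. Its mean squared error is therefore at least $M_2/2-L^2$.

A **black-box** algorithm receives $\theta$ and $\omega$ and learns about $V$ only through queries. A query at $z$ returns the function $V(\cdot,z)$ and all derivatives of $V$ that exist there. The **cost** is the largest expected number of queries over $\theta$, including any queries spent on training or tuning. Other computation is free.

Throughout, $c$ and $C$ are positive absolute constants, and $c_p$ and $C_p$ depend only on $p$.

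## 3 Background

### 3.1 Pathwise gradients without a differentiable sampler

A gradient step at $\theta$ does not require samples at other parameter values. It is enough to have a random pair $(Z,v)$, with $Z\sim\mu_\theta$ and a velocity $v\in\mathbb R^{d\times k}$, such that
$$\nabla_\theta\,\mathbb E_{\mu_\theta}f=\mathbb E\big[v^\top\nabla f(Z)\big]. \tag{2}$$
This is the viewpoint of Jankowiak and Obermeyer (2018). The reparameterization trick is the special case $v=\nabla_\theta Z$, in which the velocities at different parameters fit together into one function of the seed.

The RVRS estimator is a close relative of (2). It uses the velocity of the proposal and adds a term involving the spatial derivative of the acceptance probability. It too is not the derivative of a sampler.

### 3.2 What can be done efficiently

For $\delta\in(0,1/2]$, put
$$T=\big\lceil CL^7\big(L+\log(1/\delta)\big)\big\rceil \tag{3}$$
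with $C$ sufficiently large. We make no attempt to optimize polynomial factors.

**Proposition 1.** *For every $L$-regular $V$ and every $\theta$, a black-box algorithm of cost $O(T)$ returns $(Z,v)$ with the following properties. The law of $Z$ is within $\delta$ of $\mu_\theta$ in total variation, $\|v\|\le T$ always, and (2) holds up to an error $\delta$ for every smooth 1-Lipschitz $f$.*

The proof, in Appendix A, combines a Metropolis walk with the Poisson equation. It is a baseline built from standard ideas. It shows that sampling and pathwise gradient estimation are both easy throughout our class.

## 4 The cost of reparameterization

**Theorem 1.** *Let $p>1$.*

**(A)** *Let $\Theta$ be the unit disk in $\mathbb R^2$, let $d$ be sufficiently large, and let $L=d^{10}$ and $0\le\delta\le1/400$. Suppose that a black-box algorithm of cost at most $e^{d/20}$ gives a $\delta$-reparameterization of every $L$-regular target. Then on some $L$-regular target*
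$$M_p\ \ge\ c_p\,d^{-p/2}\,\min\{1/\delta,\ e^{d/20}\}^{\,p-1}.$$
*In particular, an exact black-box reparameterization has exponential cost or exponential mean squared error.*

**(B)** *For every $\Theta$, $L$ and $\delta\in(0,1/2]$, there is a black-box $\delta$-reparameterization of all $L$-regular targets with cost at most $T+1$ and $M_p\le(4LT)^p\,\delta^{1-p}$.*

See Appendix B for the proof.

### 4.1 Why a fixed seed is too powerful

The hard target is a thin tube around an exponentially large random graph. The graph consists of sixteen expanders arranged in a ring and joined by random matchings. The direction of $\theta$ selects the part of the ring that carries the mass. Expansion makes every member of the family easy to sample.

Now freeze the seed and move $\theta$ once around a circle. The sample must follow the mass around the ring. Since it is a function of $\theta$, it must also return exactly to its starting point. It therefore traces a cycle in the graph.

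If the derivative is moderate, a moderate number of runs of the sampler recovers this cycle. But finding any cycle in such a graph takes exponentially many queries. An estimator of the form (2) never has to close the loop.

### 4.2 Scope

Part (A) assumes nothing about the design of the sampler. It covers the final state of an unrolled Langevin or Hamiltonian chain, as in UHA/DAIS. It also covers conditional flows and diffusion samplers trained from queries to $V$, and any continuous relaxation of an accept-reject step.

The bound concerns worst-case targets at high accuracy. It does not say that these methods fail on a given model at a fixed, modest accuracy.

## 5 Reparameterization with unlimited computation

One might suspect that the targets in Theorem 1 simply have no good reparameterization. In fact they all have one.

**Theorem 2.** *Let $V$ be $L$-regular, with any number $k$ of parameters.*

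**(A)** *There is an exact reparameterization with $M_2\le CL^{39}$.*

**(B)** *For $p>2$ and $\delta\in(0,1/2]$, there is a $\delta$-reparameterization with $M_p\le C_pL^{19p}\,\delta^{1-p/2}$.*

See Appendix C for the proof. The construction begins with a Poisson race, a form of rejection sampling whose output is piecewise constant in $\theta$. When the winner is about to change, the sample slides to the runner-up along a path chosen by a second race.

This removes all jumps except where two ties occur at once. At distance $D$ from a double tie the derivative has order $1/D$, and $\mathbb P(D<r)$ has order $r^2$. The second moment thus diverges only logarithmically. We can afford to remove the singularity at an exponentially small scale and then correct the law exactly.

The resulting heavy tail cannot be avoided.

**Theorem 3.** *Let $\Theta$ be the unit disk, let $N$ be sufficiently large, let $0\le\delta\le10^{-4}$, and put $\delta'=\delta+e^{-N/5}$.*

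**(A)** *In dimension $d=2$, the potential $V(\theta,z)=-N(|z|^2+\theta\cdot z)$ is $CN^2$-regular. Every $\delta$-reparameterization of it satisfies*
$$M_p\ge10^{-p/2}(\delta')^{1-p/2}\qquad\text{for all }p>2.$$

**(B)** *For the von Mises family $\mu_\theta(z)\propto e^{N\theta\cdot z}$ on the unit circle, every $\delta$-reparameterization with values in the circle satisfies*
$$M_p\ge10^{-p}(\delta')^{1-p}\qquad\text{for all }p>1.$$

See Appendix D for the proof. Part (B) shows that Theorem 2 depends on the topology of the sample space. It is consistent with the usual von Mises sampler, which rotates a centered sample to the mean direction and is therefore discontinuous at $\theta=0$.

Table 1 collects the results. Taking $d$ or $N$ proportional to $\log(1/\delta)$ gives hard targets with $L$ polylogarithmic in $1/\delta$, so none of the negative powers of $\delta$ can be improved.

| Method | $1<p\le2$ | $p>2$ |
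|---|---|---|
| Pathwise estimator (2), polynomial cost | $1$ | $1$ |
| Reparameterization, unlimited cost | $1$ | $\delta^{1-p/2}$ |
| Reparameterization, polynomial cost | $\delta^{1-p}$ | $\delta^{1-p}$ |

*Table 1: Best worst-case $p$-th moment of the velocity at accuracy $\delta$, for fixed $p$ and up to factors polynomial in $L$ and $\log(1/\delta)$.*

## 6 Related work

Variational rejection sampling is due to Grover et al. (2018). Naesseth et al. (2017) differentiate classical rejection samplers with a score-function correction, and Arya et al. (2023) differentiate Metropolis–Hastings using coupled alternative trajectories. Parmas et al. (2018) and Metz et al. (2021) attribute exploding reparameterization gradients to chaos in particular dynamics, whereas Theorem 1 applies to all black-box samplers. For much sharper bounds on high-accuracy sampling under a Poincaré inequality, see Chen et al. (2026).

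The closest mathematical predecessor is the superposition principle. A one-parameter family with finite Wasserstein energy is the family of marginals of a random curve with the same energy (Lisini, 2007). Brenier (2003) raised the question for several parameters, and Lavenant (2019) gave a topological counterexample. Topological obstructions to representing Markov kernels by random maps appear in Quas (1991). Theorems 2 and 3 show what survives quantitatively under (1). The special role of the exponent two for codimension-two singularities is classical (Bethuel et al., 1994). Cornish et al. (2020) and Salmona et al. (2022) prove lower bounds on the regularity of a generator as a function of its noise, which is a different quantity from ours.

Several of our tools are borrowed. Poisson races come from Maddison et al. (2014) and Li and El Gamal (2018), and Li and Anantharam (2019) use them to couple whole families of distributions. Embedding a hidden combinatorial object in a continuous oracle follows Hirsch et al. (1989). The birthday bound for cycles is as in Goldreich and Ron (2002). Our Poincaré estimates use decomposition in the style of Madras and Randall (2002), and Proposition 1 rests on the Poisson-equation approach to sensitivities that goes back to Schweitzer (1968).

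## 7 Discussion

A Poincaré inequality guarantees efficient sampling, efficient pathwise gradients, and the existence of a low-variance reparameterization. It does not guarantee that this reparameterization can be computed. Separating the sampler from the gradient estimator, as RVRS does, can therefore bring an exponential advantage.

Two limitations remain. Theorem 1 is an oracle bound, and an analogue for models given as source code would need a complexity assumption. The upper bounds are proved on a ball, and their extension to $\mathbb R^d$ would need control of the tails. It would also be useful to find a condition between convexity and (1) that characterizes efficient reparameterization.

## Appendix A: The ball walk and the proof of Proposition 1

In Appendices A–C, Lebesgue measure on $\mathbb R^d$ is normalized so that $B$ has measure one. For a regular target, $e^{-2L}\le\mu_\theta\le e^{2L}$, and $\log\mu_\theta(z)$ is $2L$-Lipschitz in $\theta$. We drop $\theta$ from the notation when it is fixed.

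### A.1 Mixing

Put $\ell=1/(4L)$ and define, for $x,y\in B$,
$$J(x,y)=\ell^{-d}\min\{\mu(x),\mu(y)\}\,\mathbf 1\{|x-y|\le\ell\}.$$
The density $\mu$ changes by a factor of at most $e^{1/4}$ over distance $\ell$.

Any ball of radius $\ell'\le\ell$ centered at $x\in B$ has at least a quarter of its volume in $B$. This is clear if $|x|\le1/2$. Otherwise, for $w\in B$, we have $x+\ell'w\in B$ whenever $w\cdot x/|x|\le-\ell'$. A coordinate of a uniform $w$ has density at most $\sqrt d$, so this event has probability at least $1/2-\ell'\sqrt d\ge1/4$. It follows that
$$c\,\mu(x)\le\int J(x,y)\,dy\le\mu(x). \tag{4}$$

**Lemma 1.** *With $A=CL^7$, all $f,g\in L^2(\mu)$ satisfy*
$$\mathrm{Var}_\mu(g)\le A\iint J(x,y)\,(f(y)-g(x))^2\,dx\,dy .$$

*Proof.* Let $\phi(u)=\ell^{-d}(1-|u|/\ell)_+$. Writing $\phi$ as a mixture of indicators of balls gives $I(x):=\int_B\phi(x-y)\,dy\ge1/(4(d+1))$. Set
$$\bar f(x)=\frac1{I(x)}\int_B\phi(x-y)f(y)\,dy,\qquad R(x)^2=\ell^{-d}\int_{y\in B,\,|y-x|\le\ell}(f(y)-g(x))^2\,dy .$$
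Then $\bar f$ is Lipschitz and $|\bar f-g|\le CdR$. Since
$$\nabla\bar f(x)=\frac1{I(x)}\int_B\nabla\phi(x-y)\,(f(y)-\bar f(x))\,dy,$$
we also have $|\nabla\bar f|\le Cd^2R/\ell$. By (1),
$$\mathrm{Var}_\mu(g)\le2\,\mathbb E_\mu(g-\bar f)^2+2L\,\mathbb E_\mu|\nabla\bar f|^2\le CL^7\,\mathbb E_\mu R^2 .$$
Finally, $\mathbb E_\mu R^2$ is at most $e^{1/4}$ times the double integral in the statement. ∎

We apply the lemma to two reversible chains.

**The lazy Metropolis chain $P$.** From $x$, propose $y=x+u$ with $u$ uniform in $\ell B$. Accept with probability $\alpha(x,y)=\frac12\min\{1,\mu(y)/\mu(x)\}$, taken to be zero if $y\notin B$. The spectrum is nonnegative, and Lemma 1 with $f=g$ gives a spectral gap of at least $1/(4A)$. We choose the constant in (3) so that
$$e^{2L}e^{-T/(4A)}\le\delta/(8T). \tag{5}$$
After $T$ steps from the uniform distribution, the total variation error is then at most $\delta/(8T)$.

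**The chain of accepted moves $K$.** Its transition density is $K(x,y)=J(x,y)/\int J(x,y')\,dy'$. By (4), its stationary density $\bar\mu\propto\int J(\cdot,y)\,dy$ is within a constant factor of $\mu$.

Take $g$ with mean zero in $L^2(\bar\mu)$ and let $f=Kg$. For a stationary transition $(X,Y)$ we have $\mathbb E(f(Y)-g(X))^2=\|g\|^2-\|Kg\|^2$. Lemma 1 therefore gives $\|Kg\|^2\le(1-c/A)\|g\|^2$. Also $K(x,y)/\bar\mu(y)\le C\ell^{-d}e^{2L}$. Using this bound for the first and last steps, and the contraction in between,
$$\left|\frac{K^n(x,y)}{\bar\mu(y)}-1\right|\le C\ell^{-d}e^{2L}(1-c/A)^{(n-2)/2}.$$
Hence, for $n=\lceil CL^9\rceil$,
$$K^n(x,y)\ge\bar\mu(y)/2\qquad\text{for all }x,y\in B\text{ and all }\theta. \tag{6}$$

### A.2 The pathwise estimator

Let $s=-\nabla_\theta V$, so that $\nabla_\theta\mathbb E_\mu f=\mathrm{Cov}_\mu(f,s)$. Given $Z$, draw $u$ uniformly from $\ell B$ and $t$ uniformly from $[0,1]$, and put $x=Z-tu$. If $x\notin B$, return $v=0$. Otherwise run $P$ from $X_0=x$ and return
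$$v=-\frac{\mu(x)\,\alpha(x,x+u)}{\mu(Z)}\;u\sum_{j=0}^{T-1}s(X_j)^\top .$$
This uses only density ratios, and $\|v\|\le\ell LT\le T$.

Suppose first that $Z\sim\mu$, and let $h=\sum_{j<T}P^js$. Change variables from $Z$ to $x$ and integrate over $t$. The convexity of $B$ and the reversibility of $P$ give
$$\mathbb E[v^\top\nabla f(Z)]=-\mathbb E_{x\sim\mu,\,u}\big[\alpha(x,x+u)(f(x+u)-f(x))h(x)\big]=\langle f,(I-P)h\rangle_\mu .$$
The right side equals $\mathrm{Cov}_\mu(f,s)-\mathrm{Cov}_\mu(f,P^Ts)$. By (5), the second term has norm at most $Le^{-T/(4A)}\le\delta/8$. Drawing $Z$ instead by $T$ steps of $P$ changes the expectation by at most $2T\cdot\delta/(8T)=\delta/4$. ∎

## Appendix B: Proof of Theorem 1

We use three standard facts.

- **(F1)** A log-concave probability density supported on a convex set of diameter $D$ satisfies $\mathrm{Var}(f)\le(D/\pi)^2\,\mathbb E|\nabla f|^2$. This is the weighted Payne–Weinberger inequality (Ferone et al., 2012).
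- **(F2)** The 4-regular multigraph generated by two independent uniform permutations has second adjacency eigenvalue at most $2\sqrt3+0.1$, with probability tending to one as its size grows (Friedman, 2008).
- **(F3)** If probability densities $\nu,\nu'$ have *overlap* $o=\int\min\{\nu,\nu'\}$, then
$$o\,(\mathbb E_\nu f-\mathbb E_{\nu'}f)^2\le2\,\mathrm{Var}_\nu f+2\,\mathrm{Var}_{\nu'}f .$$
To see this, insert $f(z)$ between the two means and integrate against $\min\{\nu,\nu'\}$.

### B.1 The graph

Let $b=\lfloor d/2\rfloor-4$. The bipartite multigraph $H$ has one left and one right vertex for each name $(i,v)\in\mathbb Z_{16}\times\{\pm1\}^b$. Draw independent uniform permutations $g_{i,0},g_{i,1},g_{i,2}$ of $\{\pm1\}^b$. Join the left vertex $(i,v)$ to the four right vertices
$$(i,v),\qquad(i,g_{i,1}v),\qquad(i,g_{i,2}v),\qquad(i+1,g_{i,0}v).$$
All four edges have *level* $i$, and we call the first a *rung*. A *probe* evaluates one permutation or its inverse at one point, and so reveals one edge. All rungs count as revealed from the start.

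**Lemma 2.** *After $q<2^b$ adaptive probes, the revealed edges contain a cycle with probability at most $2q^2/(2^b-q)$.*

*Proof.* Contract the rungs. A probe whose edge is not already revealed has an answer that is conditionally uniform on at least $2^b-q$ vertices. At most $2q$ vertices have appeared as arguments or answers, counting the current argument. If no answer is such a vertex, each new edge attaches a fresh vertex, and the revealed graph remains a forest. Take a union bound. ∎

Write each name as a vector in $\{\pm1\}^{b+4}$. Place the left vertex $x$ at $(x,0)/(2\sqrt d)$ and the right vertex $y$ at $(0,y)/(2\sqrt d)$, adding a zero coordinate if $d$ is odd. Draw the edges as segments. They lie in $\frac12B$.

At any point of the edge $(x,y)$, one of the two blocks has all its entries of absolute value at least $1/(4\sqrt d)$. With $a=1/(20\sqrt d)$, this has two consequences.

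- **(G1)** If $z$ is within $3a$ of the edge $(x,y)$, then $x$ is the sign vector of the first block of $z$, or $y$ is that of the second. Thus six probes reveal all edges within $3a$ of $z$.
- **(G2)** Two edges within $3a$ of each other share an endpoint.

### B.2 The target

Put $\Lambda=d^3$ and $\epsilon=e^{-d^2}$, and define the probability density
$$\psi(u)=c_\psi\big(e^{-\Lambda|u|}-e^{-\Lambda a}\big)_+ .$$
It is log-concave and supported in $aB$. Integrating over $|u|\le1/\Lambda$ gives $c_\psi\le4\Lambda^d$. So for large $d$,
$$c_\psi e^{-\Lambda a}\le\epsilon,\qquad|\nabla\psi|\le\Lambda(\psi+\epsilon),\qquad\int|\nabla\psi|\le2\Lambda. \tag{7}$$

For each edge $e$, let $\nu_e$ be the uniform law on $e$ convolved with $\psi$. Fix a rung $e_0$ with an endpoint $z_0$. For $j=0,\dots,\Lambda$, let $\nu_j(z)\propto e^{-j|z-z_0|}$ on $B$. All these probability densities are log-concave and supported in $B$.

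Let $u_i\in\mathbb R^2$ be the unit vector at angle $2\pi i/16$, and let $W_i\propto e^{10d\,\theta\cdot u_i}$ with $\sum_iW_i=1$. Give each edge of level $i$ the weight $w_e=W_i/2^{b+2}$, which exceeds $\epsilon$ for large $d$. Define
$$e^{-V(\theta,z)}=\sum_ew_e\,\nu_e(z)+\epsilon\sum_{j=0}^\Lambda\nu_j(z). \tag{8}$$
The second sum makes the density positive and leads from the rest of the ball to the graph. By (G1), six probes determine $V(\cdot,z')$ for all $z'$ within $a$ of $z$. They therefore answer any query at $z$.

For $|\theta|\ge1/2$, call $z$ *typical for $\theta$* if it is within $a$ of an edge whose level $i$ has $u_i$ within angle $\pi/4$ of $\theta$. Every other level satisfies
$$W_i\le e^{-5d(\cos(\pi/16)-\cos(\pi/4))}\le e^{-1.3d}.$$
Hence, for large $d$,
$$\mu_\theta(z\text{ is not typical for }\theta)\le e^{-d}. \tag{9}$$

### B.3 Regularity

Since $\nu_0=1$, we have $e^{-V}\ge\epsilon$, and (7) gives $|\nabla_zV|\le2\Lambda$. Also $|\nabla_\theta V|\le20d$.

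It remains to prove (1). Assume that (F2) holds for all sixteen pairs $(g_{i,1},g_{i,2})$, an event of probability $1-o(1)$. Call the following pairs of components *adjacent*: two edges that share an endpoint, the pairs $(j,j+1)$, and the pair $(\Lambda,e_0)$. Each adjacent pair has overlap at least $c/\Lambda$, for these reasons:

- The fraction $1/(8\Lambda)$ of an edge nearest to an endpoint $z$ contributes to $\nu_e$ a part that, once normalized, is within total variation $1/8$ of $\psi(\cdot-z)$. This follows from (7).
- Also by (7), $\psi(\cdot-z_0)\le(1+\epsilon)\nu_\Lambda$.
- The ratio $\nu_{j+1}/\nu_j$ lies in $[e^{-2},e^2]$.

Fix $f$. For each component $\alpha$, write $F_\alpha=\mathbb E_{\nu_\alpha}f$ and $D_\alpha=\mathbb E_{\nu_\alpha}|\nabla f|^2$. Let $\mathcal D=\int|\nabla f|^2e^{-V}$. By (F1) and (F3),
$$\mathrm{Var}_{\nu_\alpha}f\le D_\alpha,\qquad(F_\alpha-F_\beta)^2\le C\Lambda(D_\alpha+D_\beta)\quad\text{for adjacent }\alpha,\beta. \tag{10}$$

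Let $\bar F_i$ be the average of $F_e$ over the rungs of level $i$, and let $\bar D_i$ be the average of $D_e$ over all edges of level $i$. Rungs that are neighbors in the $i$-th expander are adjacent to a common edge of level $i$. Every edge is equal or adjacent to the rung at its left endpoint. Since degrees are bounded, (F2) and (10) give
$$2^{-(b+2)}\sum_{e\text{ of level }i}(F_e-\bar F_i)^2\le C\Lambda\bar D_i .$$
The edges defined by $g_{i,0}$ match the rungs of level $i$ with those of level $i+1$. Therefore
$$(\bar F_i-\bar F_{i+1})^2\le C\Lambda(\bar D_i+\bar D_{i+1}).$$

Let $i_*$ maximize $W_i$, and put $F_*=\bar F_{i_*}$. From each $i$ there is a path in $\mathbb Z_{16}$ to $i_*$ along which $W$ does not decrease. Summing along it gives $W_i(\bar F_i-F_*)^2\le C\Lambda\sum_lW_l\bar D_l$. Consequently
$$\sum_ew_e(F_e-F_*)^2\le C\Lambda\mathcal D. \tag{11}$$

For the remaining components, apply (10) along the chain $j,j+1,\dots,\Lambda,e_0$. Using Cauchy–Schwarz, $\epsilon\le w_{e_0}$ and (11), we get $\epsilon(F_j-F_*)^2\le C\Lambda^2\mathcal D$. Summing over $j$ and adding the variances within components yields
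$$\int(f-F_*)^2e^{-V}\le C\Lambda^3\mathcal D .$$
So $V$ is $d^{10}$-regular for large $d$.

### B.4 From a reparameterization to a cycle

Let $n=\lfloor\min\{1/\delta,e^{d/20}\}/20\rfloor$, so that $n\ge20$. Suppose for a contradiction that on every regular target
$$M_p\le\frac{a^p}{40\pi}\Big(\frac n{2\pi}\Big)^{p-1}. \tag{12}$$
Draw $\varrho$ uniformly from $[1/2,1]$, and let $\theta_j$, $j\in\mathbb Z_n$, be equally spaced on the circle of radius $\varrho$. Run the algorithm at all these points with one seed, obtaining $Z_j=Z(\theta_j,\omega)$. On each regular instance of (8), each of the following events has probability at most $1/10$.

1. *Some $Z_j$ is not typical for $\theta_j$.* By (9), this has probability at most $n(\delta+e^{-d})$.
2. *The runs use more than $10ne^{d/20}$ queries in total.* This is Markov's inequality.
3. *Some step has $|Z_{j+1}-Z_j|>a$.* Hölder's inequality on each arc gives
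$$\sum_j\mathbb E|Z_{j+1}-Z_j|^p\le\Big(\frac{2\pi}n\Big)^{p-1}\mathbb E\int_0^{2\pi}\|\nabla_\theta Z(\varrho e^{\mathrm i\varphi},\omega)\|^p\,d\varphi\le\Big(\frac{2\pi}n\Big)^{p-1}4\pi M_p .$$
Now use (12) and Markov's inequality.

Suppose that none of these events occurs. Six further probes at each $Z_j$ reveal an edge $e_j$ that witnesses its typicality. By (G2), consecutive edges share an endpoint. Their levels therefore differ modulo 16 by some $\Delta_j\in\{-1,0,1\}$.

Let $\xi_j\in[-\pi/4,\pi/4]$ be the signed angle from $\theta_j$ to the direction of the level of $e_j$. Then
$$\xi_{j+1}-\xi_j=\frac{\pi}{8}\Delta_j-\frac{2\pi}n ,$$
because the two sides agree modulo $2\pi$ and both lie in $(-\pi,\pi)$. Summing over $j$ gives $\sum_j\Delta_j=16$.

If the revealed edges formed a forest, the first coordinates of the vertex names could be lifted to integer heights. These would increase by one from left to right along the edges defined by $g_{i,0}$, and would be constant along the other edges. Each $\Delta_j$ would be the difference between the heights of the left endpoints of $e_{j+1}$ and $e_j$, so the sum would be zero. Hence the revealed edges contain a cycle.

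Stop the whole procedure after $q=\lceil4e^{d/10}\rceil$ probes, which is enough in the successful case. Over the random graph, it reveals a cycle with probability at least $7/10-o(1)$. Since $2^b\ge2^{d/2-5}$, Lemma 2 bounds this probability by $o(1)$. Thus (12) fails on some regular target, which proves (A). ∎

### B.5 The matching upper bound

The seed consists of a uniform starting point, $T$ proposal increments, and uniform variables $U_1,\dots,U_T$. Run $P$, accepting at step $j$ when $U_j$ is below the current acceptance probability $\alpha_j$. Put
$$r=\frac\delta{4T},\qquad m=\min_j|U_j-\alpha_j|,\qquad Z=\min\{1,m/r\}\,X_T .$$

For fixed states, $\alpha_j$ is $L$-Lipschitz in $\theta$. If the runs at $\theta$ and $\theta'$ make the same decisions, they have the same endpoint and $|m-m'|\le L|\theta-\theta'|$. Otherwise, at the first disagreement $U_j$ lies between $\alpha_j$ and $\alpha_j'$, so $m+m'\le L|\theta-\theta'|$. In both cases $|Z-Z'|\le(L/r)|\theta-\theta'|$.

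When $m>r$, the output is $X_T$ and is locally constant in $\theta$. Since $\mathbb P(m\le r)\le2rT=\delta/2$, the total variation error is at most $\delta$, and $M_p\le\delta(L/r)^p$. This proves (B). ∎

## Appendix C: Proof of Theorem 2

### C.1 Two races

A *race* on $B$, or on a power of $B$, is built from independent uniform points $x_i$ and the arrival times $t_i$ of an independent unit-rate Poisson process. Given a probability density $\rho$, point $i$ finishes at time $t_i/\rho(x_i)$, which is infinite if $\rho(x_i)=0$. By the Poisson mapping theorem, the finite finishing times form a unit-rate Poisson process. The points, in finishing order, are i.i.d. with law $\rho$ and are independent of these times.

Take $n$ from (6). Given endpoints $y_0=x$ and $y_n=x'$, the bridge of the chain $K$ has density
$$\beta_\theta(y_1,\dots,y_{n-1}\mid x,x')=\frac{\prod_{l=1}^nK(y_{l-1},y_l)}{K^n(x,x')} .$$
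Its support does not depend on $\theta$, and on that support $\log\beta_\theta$ is $8Ln$-Lipschitz in $\theta$. By reversibility, a reversed bridge is the bridge between the exchanged endpoints.

The seed has three independent parts: a race on $B$, a separate race on $B^{n-1}$ for each pair of indices $i<j$, and a uniform point $U\in B$. Given a density $\rho$, to be chosen below, proceed as follows.

1. Run the first race with density $\rho$. Let $\tau_1\le\tau_2\le\tau_3$ be the first finishing times, and let $i<j$ be the indices of the first two finishers.
2. Run the race for the pair $(i,j)$ with density $\beta_\theta(\cdot\mid x_i,x_j)$. Let $\tau_1'\le\tau_2'$ be its first finishing times.
3. Interpolate the winning bridge linearly, with equal time on each segment, to obtain $\gamma:[0,1]\to B$. Orient $\gamma$ so that it starts at the winner of the first race. Its speed is at most $n$.

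Define
$$g=\tau_2-\tau_1,\qquad h=\min\{\tau_3-\tau_2,\ \tau_2'-\tau_1'\},\qquad D=g+h .$$
For constants $\eta,r\in(0,1)$, the output is
$$Z=\chi\,\gamma(s)+(1-\chi)\,U,\qquad s=\frac12\Big(1-\frac g{\eta h}\Big)_+,\qquad\chi=\min\{1,D/r\}, \tag{13}$$
with $s=0$ when $h=0$.

For fixed $\theta$, the five variables $\tau_1$, $\tau_2-\tau_1$, $\tau_3-\tau_2$, $\tau_1'$ and $\tau_2'-\tau_1'$ are independent standard exponentials. They are independent of $\gamma$, which is a bridge with endpoint law $\rho\otimes\rho$. In particular,
$$\mathbb P(s>0)\le\eta/2,\qquad\mathbb P(D<r)\le2r^2 .$$

### C.2 Choosing $\rho$ to make the law exact

Let $\mathcal A=\{s>0\text{ or }\chi<1\}$ and $\kappa=\mathbb P(\mathcal A)$. Off $\mathcal A$, the output is the winner of the first race. So the law of $Z$ is
$$(1-\kappa)\rho+G_\theta(\rho,\rho),$$
where $G_\theta(\rho,\rho')$ is the subprobability law of (13) on $\mathcal A$ when the endpoints have law $\rho\otimes\rho'$. The map $G_\theta$ extends to a positive bilinear map.

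We first bound $G_\theta(\mu,\mu)$. By (4) and (6), a bridge with endpoint law $\mu\otimes\mu$ has density at most $C$ times that of a stationary path of $K$. On a stationary path, the point a fraction $t$ along any segment has density
$$\frac{\int J(z-tu,\ z+(1-t)u)\,du}{\iint J}\le C\mu(z),$$
where $J$ is extended by zero. Hence, for every fixed $s$, the density of $\gamma(s)$ is at most $C_1\mu$ for an absolute constant $C_1\ge1$.

One of $\chi$ and $1-\chi$ is at least $1/2$. Given $(s,\chi)$, the density of $Z$ is therefore always at most $2^dC_1e^{2L}\le2^dC_1e^{4L}\mu$. We use the first bound on $\{s>0,\chi=1\}$ and the second on $\{\chi<1\}$. With
$$\eta=\frac1{100C_1},\qquad r^2=\frac{2^{-d}e^{-4L}}{400C_1},$$
we obtain $G_\theta(\mu,\mu)\le\mu/100$, and hence $\kappa\le1/100$.

Write $\|f\|_\theta=\|f/\mu_\theta\|_\infty$. Positivity and bilinearity give
$$\|G_\theta(f,f')\|_\theta\le\|f\|_\theta\|f'\|_\theta/100. \tag{14}$$
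Consider the map
$$\rho\ \longmapsto\ \frac{\mu_\theta-G_\theta(\rho,\rho)}{1-\kappa}$$
on the complete set $\{\rho:\int\rho=1,\ \|\rho-\mu_\theta\|_\theta\le1/2\}$. Since $G_\theta(\rho,\rho)$ has mass $\kappa$, (14) shows that the map preserves this set and is a contraction with constant at most $1/33$. Let $\rho_\theta$ be its fixed point. With this choice, $Z\sim\mu_\theta$ exactly.

The map $G_\theta$ depends on $\theta$ only through $\beta_\theta$. On nonnegative arguments it therefore changes by a factor of at most $e^{8Ln|\theta-\theta'|}$. Subtracting the fixed-point equations for nearby $\theta$ and $\theta'$ and using (14) gives
$$\|\rho_\theta-\rho_{\theta'}\|_\theta\le CLn|\theta-\theta'|+\tfrac1{20}\|\rho_\theta-\rho_{\theta'}\|_\theta .$$
As $\Theta$ is convex, $\theta\mapsto\log\rho_\theta$ is $CLn$-Lipschitz into $L^\infty$. Choose versions on a countable dense set of parameters, extend by continuity, and use $\mu_\theta$ on the exceptional null set. Then $\log\rho_\theta(x)$ is $CLn$-Lipschitz in $\theta$ for every $x$.

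### C.3 Continuity at ties

Formula (13) does not depend on how ties are broken. The gap $g$ is unambiguous. So is $h$, because either $\tau_3=\tau_2$ and $h=0$, or the unordered pair of first finishers is unique. There are three cases.

- If $g=h=0$, then $\chi=0$ and $Z=U$.
- If $h=0<g$, then $s=0$, and $\gamma(0)$ is the unique winner.
- If $h>0$, the unoriented path is unique. Its orientation is ambiguous only if $g=0$, and then $s=1/2$ selects its midpoint.

The logarithm of each finite finishing time is $CLn$-Lipschitz in $\theta$. Since $\Theta$ is compact, almost surely only finitely many points ever occupy the five places used in (13). Thus finitely many closed sets cover $\Theta$, on each of which these five points can be held fixed.

Viewed as a function of $(g,h)$, the quantity $s$ has gradient at most $C/D$. Since $\chi\le D/r$, formula (13) is Lipschitz on each of the closed sets. The formulas agree on overlaps and $\Theta$ is convex, so $Z$ is Lipschitz on $\Theta$.

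### C.4 Moments

At a fixed $\theta$ there are almost surely no ties. The path $\gamma$ is then locally constant, and the derivatives of $g$ and $h$ are at most $CLn(\tau_3+\tau_2')$. From (13),
$$\|\nabla_\theta Z\|\le CLn^2\,\frac{\tau_3+\tau_2'}{\max\{D,r\}}. \tag{15}$$
We have $\tau_3+\tau_2'\le2D+S$, where
$$S=\tau_1+\tau_1'+\big|(\tau_3-\tau_2)-(\tau_2'-\tau_1')\big| .$$
By memorylessness, $S$ has the Gamma(3) distribution and is independent of $D$. The density of $D$ at $x$ is at most $2x$. Therefore
$$M_p\le C_p(Ln^2)^p\Big(1+\int_0^1\frac{x\,dx}{\max\{x,r\}^p}\Big). \tag{16}$$
For $p=2$ the bracket is at most $C\log(1/r)\le CL$. Since $n\le CL^9$, this proves (A).

For (B), put $r'=\sqrt{\delta/2}$ and output $\min\{1,D/r'\}\,Z$. This is again Lipschitz in $\theta$, and it differs from $Z$ with probability at most $\delta$. It satisfies (15), and hence (16), with $r'$ in place of $r$. For $p>2$ the bracket is at most $C_p\delta^{1-p/2}$. ∎

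## Appendix D: Proof of Theorem 3

### D.1 Regularity of the planar family

The potential is $3N$-Lipschitz in each argument. Its minimum is attained at $z_*=\theta/|\theta|$, or at any boundary point $z_*$ if $\theta=0$. Every $z$ is joined to $z_*$ by a path along which $V$ does not increase: rotate to the direction of $z_*$, then move outward.

Take a maximal $1/N$-separated set $\{z_\alpha\}\subset B$, and let $C_\alpha$ be the set of points of $B$ within $3/N$ of $z_\alpha$. There are $O(N^2)$ of these convex cells, and each point lies in $O(1)$ of them. On each cell, $\mu_\theta$ is constant up to an absolute factor. If two centers are within $2/N$, the uniform laws on their cells have overlap at least $c$.

Let $F_\alpha$ and $D_\alpha$ be the uniform averages of $f$ and $|\nabla f|^2$ on $C_\alpha$, and let $w_\alpha=\mu_\theta(C_\alpha)$. The path from $z_\alpha$ to $z_*$ gives a chain of distinct cells $C_\beta$ with consecutive centers within $2/N$ and with $w_\beta\ge cw_\alpha$. The chain ends at a fixed cell whose center is within $1/N$ of $z_*$, and we write $F_*$ for the average of $f$ there. By (F1), (F3) and Cauchy–Schwarz,
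$$w_\alpha(F_\alpha-F_*)^2\le CN^2\sum_\beta N^{-2}w_\beta D_\beta\le C\,\mathbb E_{\mu_\theta}|\nabla f|^2 .$$
Summing over $\alpha$ and adding the variances within cells gives (1) with constant $CN^2$.

### D.2 Part (A)

Write $\hat\theta=\theta/|\theta|$. Let $\mathcal E$ be the event that either $|Z|\le1/2$, or both $|\theta|\ge1/2$ and $\hat\theta\cdot Z\le1/2$. At such points $V$ exceeds its minimum by at least $N/4$. The normalizing constant is at least $cN^{-2}e^{-\min V}$. Hence $\mathbb P(\mathcal E)\le\delta+CN^2e^{-N/4}\le\delta'$.

Fix a seed and define
$$Y(\theta)=(1-\lambda)\,Z(\theta,\omega)+\lambda\,\hat\theta,\qquad\lambda=(2|\theta|-1)_+ .$$
This Lipschitz map of the disk is the identity on the boundary, so it is surjective by Brouwer's theorem. It satisfies $\|\nabla Y\|\le\|\nabla_\theta Z\|+6$, and $|Y|>1/2$ off $\mathcal E$. Applying the area formula to the preimage of the disk of radius $1/2$ gives
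$$\frac\pi4\le\int_{\{|Y|\le1/2\}}|\det\nabla Y|\,d\theta\le\int_\Theta\mathbf 1_{\mathcal E}\,\big(\|\nabla_\theta Z\|+6\big)^2\,d\theta .$$
Divide by $\pi$ and average over the seed. Together with Hölder's inequality, this yields
$$\frac1{10}\le\frac18-36\delta'\le\mathbb E\big[\mathbf 1_{\mathcal E}\|\nabla_\theta Z\|^2\big]\le M_p^{2/p}(\delta')^{1-2/p},$$
which proves (A). ∎

### D.3 Part (B)

Now let $\mathcal E$ be the event that $|\theta|\ge1/2$ and $\hat\theta\cdot Z\le1/2$. As before, $\mathbb P(\mathcal E)\le\delta'$.

Fix a seed and a circle $|\theta|=\varrho$ with $\varrho\in[1/2,1]$. On this circle $Z$ has degree zero, because it extends continuously to the disk. The function $\hat\theta\cdot Z$ must therefore take the value $-1$, since otherwise $Z$ would be homotopic to $\hat\theta$, which has degree one.

The angular derivative of $\hat\theta\cdot Z$ is at most $\|\nabla_\theta Z\|+1$ in absolute value. Either this function rises from $-1$ to $1/2$, or $\mathcal E$ holds on the whole circle. In both cases
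$$\int_0^{2\pi}\mathbf 1_{\mathcal E}\,\big(\|\nabla_\theta Z\|+1\big)\,d\varphi\ge1 .$$
Integrate against $\varrho\,d\varrho/\pi$, average over the seed, and apply Hölder's inequality:
$$\frac1{10}\le\frac3{8\pi}-\delta'\le\mathbb E\big[\mathbf 1_{\mathcal E}\|\nabla_\theta Z\|\big]\le M_p^{1/p}(\delta')^{1-1/p}.$$
This proves (B). ∎
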